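# Deciding Quantifier-Free Entailment for Heap Lists with One Presburger Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory allocators divide memory into chunks, each of which begins with its own size. The separation logic fragment SLAH of Su, Wu and Sighireanu describes such heap lists by an inductive predicate that uses pointer arithmetic. These authors showed that its satisfiability problem is NP-complete and that its entailment problem, for quantifier-free consequents, is coNP-complete. We give a short proof of both results. The main step expresses the failure of such an entailment by one existential Presburger formula of polynomial size. It rests on two observations: a heap list of the consequent can be followed through the antecedent one whole atom at a time, and a failure inside a heap-list atom is witnessed by a single chunk. The proof does not enumerate orderings of addresses, split the antecedent, or compute maximal chunk sizes.

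## 1 Introduction

*Context.* Separation logic [9] is a language for specifying the memory used by a program. Automated tools mostly work with its symbolic heaps [1], which combine constraints on variables with a separating conjunction of spatial atoms. When the atoms describe pointers and list segments, and addresses are only tested for equality, entailment is decidable in polynomial time [5].

Arithmetic on addresses makes the problems harder. With points-to atoms and difference constraints alone, satisfiability is NP-complete and quantifier-free entailment is coNP-complete [4]. The same bounds hold for array separation logic (ASL), which has atoms for memory blocks [3]. Kimura and Tatsuta [8] decide quantifier-free entailments that combine arrays with linked lists. Su, Wu and Sighireanu [10] introduced SLAH, which extends ASL by a predicate for the heap lists of memory allocators. They established NP-completeness of satisfiability, and coNP-completeness of entailment with a quantifier-free consequent.

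*Motivation.* The difficult result of [10] is the upper bound for entailment, and we know of no other proof of it. The argument has several layers. It enumerates the total preorders of the address terms and sorts both formulas accordingly. It matches each atom of the consequent with a prefix of the antecedent, splitting atoms and introducing fresh variables on the way. Each match is then decided by a further recursive case analysis. Finally, comparing two heap-list atoms requires an "effective upper bound" on chunk sizes, whose definition needs a quantifier elimination.

For ASL the situation is simpler: one Presburger formula describes the stacks of all countermodels [3]. The last appendix of [10] outlines such a formula for SLAH by listing ten causes of invalidity, but does not construct it. The tenth cause, that a region cannot be folded into a heap list, is the heart of the problem. This leads to the question: *can the failure of a heap-list atom be expressed directly by a small existential formula?*

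*Contribution.* We construct such a formula. As a result, non-entailment in SLAH with a quantifier-free consequent reduces in polynomial time to a single satisfiability query in existential Presburger arithmetic. The layers above are replaced by one lemma (Lemma 3), which crosses a whole atom of the antecedent by testing for one offending chunk or cell. We use only two outside results: existential Presburger arithmetic is in NP, and 3-colourability is NP-hard.

Several ingredients come from earlier work. The encoding of satisfiability, the comparison of allocated addresses and the treatment of points-to atoms follow Brotherston, Gorogiannis and Kanovich [3]. The linear summary of a heap list is due to [10], and we reprove it in a shorter, existential form. Individual cases of the procedure in [10] also isolate one chunk of a list, write an illegal size into a block, and recurse along the antecedent. What is new is that, for a fixed stack, one uniform test on the unsplit antecedent covers all cases.

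*Organization.* Section 2 explains the idea on an example, and Section 3 recalls the logic. Sections 4 and 5 treat satisfiability and entailment. The two routine proofs of Section 4 are in Appendix A.

## 2 Motivating example and overview

The atom $\mathtt{hls}(x,y;v)$ says that the addresses from $x$ up to, but excluding, $y$ are divided into *chunks* of sizes between $2$ and $v$. The first cell of a chunk, its *header*, stores its size. The other cells form its *body* and store arbitrary values. To check the atom on a heap $h$, one walks from $x$ by steps $p\to p+h(p)$. Every step must have an allowed size, and the walk must land on $y$.

Consider the formulas
$$\varphi_w \triangleq 0\mapsto 4 * \mathtt{blk}(1,2) * \mathtt{hls}(2,1000;w),\qquad \psi\triangleq \mathtt{hls}(0,1000;4),$$
where $\mathtt{blk}(1,2)$ is one cell with arbitrary content. The walk for $\psi$ jumps from $0$ to $4$, into the middle of a list of the antecedent.

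- If $w=2$, then $4$ is a header in every model. The walk follows the chunks of that list to $1000$, and $\varphi_2\models\psi$.
- If $w=3$, the list may begin with a chunk occupying $2,3,4$. Then $4$ lies in a body and may store $0$, so $\varphi_3\not\models\psi$.

The same alternative holds in general. If the walk can enter a list atom inside a body, it can be made to fail there. Otherwise it follows the chunks of the atom, and it can leave the atom only at its end, whatever those chunks are. Any failure on the way is caused by one chunk, which is too large or overshoots $y$. Moreover, a chunk of allowed size can occur at a given place exactly when the intervals on its two sides can be filled with chunks, and this is a linear condition. So although the walk may be exponentially long, one test per atom suffices.

## 3 SLAH, a logic of heap lists

We recall the logic of [10].

**Definition 1 (Syntax).** With $x$ ranging over variables and $c$ over $\mathbb N$, terms, pure formulas, spatial formulas and formulas are given by
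$$\begin{aligned}
t&::=x\mid c\mid t+t\\
\Pi&::=\top\mid\bot\mid t=t\mid t\ne t\mid t\le t\mid t<t\mid\Pi\wedge\Pi\\
\Sigma&::=\mathtt{emp}\mid t\mapsto t\mid\mathtt{blk}(t,t)\mid\mathtt{hls}(t,t;t^\infty)\mid\Sigma*\Sigma\\
\varphi&::=\exists\vec z\cdot\Pi:\Sigma,
\end{aligned}$$
where $t^\infty$ is a term or $\infty$.

Constants may be written in binary. The comparisons $t\le\infty$ and $t\le t'+\infty$ stand for $\top$. We write $[l,r)$ for $\{p\in\mathbb N: l\le p<r\}$.

A *stack* $s$ maps variables to $\mathbb N$, and a *heap* $h$ is a partial function from $\mathbb N$ to $\mathbb N$. When $s$ is fixed, we identify terms with their values and abbreviate $s,h\models\varphi$ to $h\models\varphi$.

**Definition 2 (Semantics).** Fix a stack. Pure formulas and existential quantifiers have their usual meaning over $\mathbb N$, and the colon is a conjunction. Further:

- $h\models\mathtt{emp}$ iff $\mathrm{dom}(h)=\emptyset$.
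- $h\models t\mapsto u$ iff $\mathrm{dom}(h)=\{t\}$ and $h(t)=u$.
- $h\models\mathtt{blk}(l,r)$ iff $l<r$ and $\mathrm{dom}(h)=[l,r)$.
- $h\models\mathtt{hls}(l,r;w)$ iff $\mathrm{dom}(h)=[l,r)$ and there are $l=p_0<\dots<p_k=r$, with $k\ge0$, such that $2\le h(p_\ell)=p_{\ell+1}-p_\ell\le w$ for all $\ell<k$.
- $h\models\Sigma_1*\Sigma_2$ iff $h$ is the union of a model of $\Sigma_1$ and a model of $\Sigma_2$ with disjoint domains.

The clause for $\mathtt{hls}$ is the result of unfolding $k$ times the inductive rules of [10]:
$$\begin{aligned}
\mathtt{hls}(l,r;w)&\Leftarrow l=r:\mathtt{emp},\\
\mathtt{hls}(l,r;w)&\Leftarrow\exists z\cdot 2\le z-l\le w: l\mapsto z-l*\mathtt{blk}(l+1,z)*\mathtt{hls}(z,r;w).
\end{aligned}$$
The intervals $[p_\ell,p_{\ell+1})$ are the chunks, and they are determined by $h$.

We discard $\mathtt{emp}$ and call the remaining occurrences of spatial atoms in a formula its *atoms*. The *footprint* of an atom $a$ is $I(a)=[\mathtt{start}(a),\mathtt{end}(a))$. Its endpoints are $t$ and $t+1$ for $t\mapsto u$, and $l$ and $r$ for $\mathtt{blk}(l,r)$ and $\mathtt{hls}(l,r;w)$. Every model of $a$ has domain $I(a)$, so the clause for $*$ gives the following.

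**Fact 1.** *Fix a stack. Then $h\models\Pi:\Sigma$ iff $\Pi$ holds, the footprints of the atoms of $\Sigma$ are pairwise disjoint with union $\mathrm{dom}(h)$, and $h|_{I(a)}\models a$ for each atom $a$.*

## 4 Satisfiability problem of SLAH

A formula is *satisfiable* if it holds for some stack and some heap.

**Theorem 1.** *Satisfiability of SLAH formulas is NP-complete.*

For the lower bound, a graph $G=(V,E)$ is 3-colourable iff
$$\varphi_G\triangleq\bigwedge_{u\in V}x_u\le2\ \wedge\bigwedge_{\{u,u'\}\in E}x_u\ne x_{u'}\ :\ \mathtt{emp}$$
is satisfiable, and 3-colourability is NP-hard [6]. We turn to the upper bound.

An *existential Presburger* (EPA) formula is built, using $\wedge$, $\vee$ and $\exists$, from Boolean combinations of linear comparisons over $\mathbb N$. Satisfiability of EPA formulas, with constants in binary, is in NP [2, 7]. All variables that we bind below are fresh.

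Any chunk can be cut into chunks of sizes $2$ and $3$. This suggests the summary
$$\mathsf{Sum}(l,r;w)\triangleq\exists k_2,k_3\cdot\ r=l+2k_2+3k_3\ \wedge\ (k_2=0\vee2\le w)\ \wedge\ (k_3=0\vee3\le w).$$

**Lemma 1 (Summary of a heap list).** *Under any stack, $\mathsf{Sum}(l,r;w)$ holds iff $\mathtt{hls}(l,r;w)$ has a model.*

Let $\mathsf{Abs}(a)$ be $\top$ for a points-to atom, $l<r$ for $\mathtt{blk}(l,r)$, and $\mathsf{Sum}(l,r;w)$ for $\mathtt{hls}(l,r;w)$. For $\varphi\equiv\Pi:\Sigma$, with $a$ and $a'$ ranging over its atoms, put
$$\begin{aligned}
\mathsf{Sep}(\varphi)&\triangleq\bigwedge_{a\ne a'}\ \bigvee_{\alpha,\beta\in\{a,a'\}}\mathtt{end}(\alpha)\le\mathtt{start}(\beta),\\
\mathsf{Abs}(\varphi)&\triangleq\Pi\wedge\mathsf{Sep}(\varphi)\wedge\bigwedge_a\mathsf{Abs}(a).
\end{aligned}$$
Two possibly empty intervals are disjoint iff the smaller end is at most the larger start. Thus $\mathsf{Sep}(\varphi)$ says that the footprints are pairwise disjoint.

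**Proposition 1.** *Let $\varphi$ be quantifier-free. A stack $s$ satisfies $\mathsf{Abs}(\varphi)$ iff $s,h\models\varphi$ for some heap $h$.*

Both statements are proved in Appendix A. Dropping the quantifiers of $\varphi$ does not affect satisfiability, and $\mathsf{Abs}(\varphi)$ is an EPA formula computable in polynomial time. Theorem 1 follows.

## 5 Entailment problem of SLAH

We write $\varphi\models\psi$ if every pair $(s,h)$ that satisfies $\varphi$ also satisfies $\psi$. As in [10], the consequent $\psi$ is quantifier-free. The further assumption made there, that every variable of $\psi$ is free in $\varphi$, will not be needed.

**Theorem 2.** *Deciding whether $\varphi\models\psi$, for SLAH formulas $\varphi$ and $\psi$ with $\psi$ quantifier-free, is coNP-complete.*

The lower bound holds because $\varphi_G\models\bot:\mathtt{emp}$ iff $G$ is not 3-colourable.

For the upper bound, rename the bound variables of $\varphi$ away from $\psi$ and drop its quantifiers. This does not affect validity. We may therefore assume that
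$$\varphi\equiv\Pi:a_1*\dots*a_m,\qquad\psi\equiv\Pi':b_1*\dots*b_n.$$
Below, $a$ ranges over the atoms of $\varphi$ and $b$ over those of $\psi$. Section 5.1 describes what a model of $\varphi$ can contain. Section 5.2 expresses that one atom $b$ can fail, and Section 5.3 combines these formulas.

### 5.1 Decomposition into links and free cells

Fix a stack satisfying $\mathsf{Abs}(\varphi)$. We use it only to prove correctness: the formulas that we construct do not depend on it.

Let $H$ be the set of heaps satisfying $\varphi$ under this stack. It is nonempty by Proposition 1. By Fact 1, all its members have the domain $D=\bigcup_aI(a)$, and every model of a single atom $a$ extends to a member of $H$.

**Definition 3 (Links and free cells).** Let $h\in H$. The *links of $a$ in $h$* are the following pairs of numbers.

- An atom $t\mapsto u$ has the single link $(t,t+u)$.
- A block atom has no link.
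- A heap-list atom has a link $(i,j)$ for each chunk $[i,j)$ of $h|_{I(a)}$.

We call $i$ the *source* of the link $(i,j)$. An address in $I(a)$ that is not a source is a *free cell of $a$ in $h$*.

Every link $(i,j)$ satisfies $j=i+h(i)$. A free cell lies in a block or in the body of a chunk, so overwriting it with any value gives another member of $H$.

The following table defines two EPA formulas for each atom. It also defines a term $\mathtt{exit}(a)$, which is where the last link of $a$ leads, if $a$ has links.

| $a$ | $\mathtt{exit}(a)$ | $\mathsf{Link}_a(i,j)$ | $\mathsf{Free}_a(p)$ |
|---|---|---|---|
| $t\mapsto u$ | $t+u$ | $i=t\wedge j=t+u$ | $\bot$ |
| $\mathtt{blk}(l,r)$ | $r$ | $\bot$ | $l\le p<r$ |
| $\mathtt{hls}(l,r;w)$ | $r$ | $\mathsf{Sum}(l,i;w)\wedge i+2\le j\le i+w\wedge\mathsf{Sum}(j,r;w)$ | $\exists i,j\cdot\mathsf{Link}_a(i,j)\wedge i<p<j$ |

**Lemma 2.** *$\mathsf{Link}_a(i,j)$ holds iff $(i,j)$ is a link of $a$ in some $h\in H$. Likewise, $\mathsf{Free}_a(p)$ holds iff $p$ is a free cell of $a$ in some $h\in H$.*

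*Proof.* Only the case $a\equiv\mathtt{hls}(l,r;w)$ needs an argument. If $[i,j)$ is a chunk, then the chunks before it form a model of $\mathtt{hls}(l,i;w)$, and those after it form a model of $\mathtt{hls}(j,r;w)$. Hence $\mathsf{Link}_a(i,j)$ holds by Lemma 1.

Conversely, if $\mathsf{Link}_a(i,j)$ holds, Lemma 1 provides two such models. Placing a chunk $[i,j)$ between them gives a model of $a$, which extends to a member of $H$. The second claim follows, since the free cells of $a$ are the addresses $p$ with $i<p<j$ for some chunk $[i,j)$. ∎

### 5.2 One spatial atom of the consequent

Let $b$ be an atom with $I(b)\subseteq D$. We construct an EPA formula $\mathsf{Fail}_b$ such that
$$\mathsf{Fail}_b\text{ holds}\iff h|_{I(b)}\not\models b\text{ for some }h\in H.\tag{1}$$

**Case $b\equiv\mathtt{blk}(x,y)$.** The contents of the cells do not matter, so we take $\mathsf{Fail}_b\triangleq y\le x$.

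**Case $b\equiv x\mapsto u$.** In each $h\in H$, the address $x$ is either a free cell, which can be overwritten with $u+1$, or the source of the link $(x,x+h(x))$. By Lemma 2 we can take
$$\mathsf{Fail}_b\triangleq\bigvee_a\Big(\mathsf{Free}_a(x)\ \vee\ \exists j\cdot\big(\mathsf{Link}_a(x,j)\wedge j\ne x+u\big)\Big).$$

**Case $b\equiv\mathtt{hls}(x,y;v)$.** Call a pair $(i,j)$ *legal* if it satisfies
$$\mathsf{Legal}(i,j)\triangleq i+2\le j\le i+v\ \wedge\ j\le y.$$
For $p\ge x$, say that $h\in H$ is *good from $p$* if $p\ge y$ or $h|_{[p,y)}\models\mathtt{hls}(p,y;v)$. Call $p$ *unsafe* if some $h\in H$ is not good from $p$. In particular, an unsafe address lies in $[x,y)$.

The right side of (1) holds iff $y<x$ or $x$ is unsafe, so it remains to express unsafety. For $x\le p<y$ we have $[p,y)\subseteq D$, and one unfolding of $\mathtt{hls}$ gives
$$h\text{ is good from }p\iff(p,p+h(p))\text{ is legal and }h\text{ is good from }p+h(p).\tag{2}$$

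The next lemma turns this single step into a step across a whole atom. It uses the test
$$\mathsf{Bad}_a(p)\triangleq\mathsf{Free}_a(p)\ \vee\ \exists i,j\cdot\big(\mathsf{Link}_a(i,j)\wedge p\le i<y\wedge\neg\mathsf{Legal}(i,j)\big).$$

**Lemma 3 (Crossing an atom).** *Let $x\le p<y$, and let $a$ be the atom of $\varphi$ with $p\in I(a)$.*

1. *If $\mathsf{Bad}_a(p)$ holds, then $p$ is unsafe.*
2. *Otherwise $\mathtt{exit}(a)\ge\mathtt{end}(a)$, and $p$ is unsafe iff $\mathtt{exit}(a)$ is unsafe.*

*Proof.* Suppose first that $\mathsf{Free}_a(p)$ holds, so that we are in part 1. By Lemma 2, $p$ is a free cell in some member of $H$. Overwrite it with $0$. The pair $(p,p)$ is not legal, so $p$ is unsafe by (2).

Now suppose that $\mathsf{Free}_a(p)$ fails, and take any $h\in H$. By Lemma 2, $p$ is the source of a link of $a$ in $h$. The links of $a$ in $h$ with source at least $p$ therefore form a nondecreasing path from $p$ to $\mathtt{exit}(a)$. Apply (2) along this path until it ends or reaches an address that is at least $y$. In the latter case $\mathtt{exit}(a)\ge y$ as well, and $h$ is good from both addresses by definition. In either case, $h$ is good from $p$ iff

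- (a) every link $(i,j)$ of $a$ in $h$ with $p\le i<y$ is legal, and
- (b) $h$ is good from $\mathtt{exit}(a)$.

By Lemma 2, $\mathsf{Bad}_a(p)$ holds iff (a) fails for some $h\in H$. This proves part 1 and the equivalence in part 2.

Finally, $\mathtt{exit}(a)=\mathtt{end}(a)$ unless $a$ is a points-to atom. For such an atom, in part 2 the link $(p,\mathtt{exit}(a))$ is legal, so $\mathtt{exit}(a)>p+1=\mathtt{end}(a)$. ∎

We now iterate Lemma 3 inside a formula. Let $U_0(p)\triangleq\bot$ and
$$\begin{aligned}
U_{k+1}(p)\triangleq p<y\ \wedge\ \Big(&\bigvee_a\big(p\in I(a)\wedge\mathsf{Bad}_a(p)\big)\\
&\vee\ \exists q\cdot\Big(U_k(q)\wedge\bigvee_a\big(p\in I(a)\wedge q=\mathtt{exit}(a)\big)\Big)\Big),
\end{aligned}$$
where $p\in I(a)$ abbreviates $\mathtt{start}(a)\le p<\mathtt{end}(a)$.

**Lemma 4.** *An address $p\ge x$ is unsafe iff $U_m(p)$ holds.*

*Proof.* Note that $\mathtt{exit}(a)\ge p$ whenever $p\in I(a)$. By Lemma 3 and induction on $k$, every $p\ge x$ satisfying $U_k(p)$ is unsafe.

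Conversely, start from an unsafe $p$. As long as the test $\mathsf{Bad}$ fails at the current address, move to the exit of the atom containing it. By Lemma 3, the new address is again unsafe and lies beyond the footprint of that atom. No atom is visited twice, so the test succeeds after at most $m-1$ moves. The addresses visited witness $U_m(p)$. ∎

Hence $\mathsf{Fail}_b\triangleq y<x\vee U_m(x)$ satisfies (1).

*Example 1.* The entailment $y=x+4:\mathtt{hls}(x,y;3)\models\mathtt{hls}(x,y;2)$ is valid although $3>2$. It is the reason for the effective upper bounds of [10]. Here it needs no special treatment. A chunk of size $3$ would leave an interval of length $1$ on one side, which $\mathsf{Sum}$ rejects. So the only links are $(x,x+2)$ and $(x+2,y)$, and both are legal.

### 5.3 All spatial atoms of the consequent

By Fact 1, the consequent can also fail because of its pure part, because its footprints overlap, or because their union is not $D$. We collect these causes in
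$$\mathsf{Mismatch}\triangleq\neg\Pi'\ \vee\ \neg\mathsf{Sep}(\psi)\ \vee\ \exists p\cdot\neg\Big(\bigvee_ap\in I(a)\ \leftrightarrow\ \bigvee_bp\in I(b)\Big),$$
and we put
$$\chi\triangleq\mathsf{Abs}(\varphi)\wedge\Big(\mathsf{Mismatch}\vee\bigvee_b\mathsf{Fail}_b\Big).$$

**Proposition 2.** *For quantifier-free $\varphi$ and $\psi$, the formula $\chi$ is an EPA formula computable in polynomial time. A stack $s$ satisfies $\chi$ iff there is a heap $h$ with $s,h\models\varphi$ and $s,h\not\models\psi$.*

*Proof.* Negation and $\leftrightarrow$ are applied only to quantifier-free formulas, so $\chi$ is an EPA formula. Each $U_{k+1}$ consists of one copy of $U_k$ and $O(m+1)$ further comparisons. Apart from $\Pi$ and $\Pi'$, the formula $\chi$ thus has $O((m+n+1)^3)$ comparisons, each involving a bounded number of input terms. It can therefore be written down in polynomial time.

If $s$ does not satisfy $\mathsf{Abs}(\varphi)$, both sides of the equivalence are false by Proposition 1. Assume that it does, so that $H\ne\emptyset$. If $\mathsf{Mismatch}$ holds, then no $h\in H$ satisfies $\psi$ by Fact 1, and both sides are true.

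Otherwise $\Pi'$ holds, and the footprints $I(b)$ are pairwise disjoint with union $D$. By Fact 1, a heap $h\in H$ then violates $\psi$ iff $h|_{I(b)}\not\models b$ for some $b$. By (1), such a heap exists iff some $\mathsf{Fail}_b$ holds. ∎

Thus $\varphi\not\models\psi$ iff $\chi$ is satisfiable, which can be checked in NP. This completes the proof of Theorem 2.

## 6 Conclusion

We have reproved that satisfiability in SLAH is NP-complete and that entailment with a quantifier-free consequent is coNP-complete. Each upper bound comes from a single existential Presburger formula. The only arithmetic fact needed about heap lists is that every chunk size is a sum of twos and threes. We have not implemented the encoding, and it remains to be seen how it compares in practice with the solver of [10], for which the enumeration of preorders is reported to be a bottleneck.

## References

1. Berdine, J., Calcagno, C., O'Hearn, P.W.: A decidable fragment of separation logic. In: FSTTCS, pp. 97–109 (2004)
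2. Borosh, I., Treybig, L.B.: Bounds on positive integral solutions of linear Diophantine equations. Proc. Amer. Math. Soc. 55, 299–304 (1976)
3. Brotherston, J., Gorogiannis, N., Kanovich, M.: Biabduction (and related problems) in array separation logic. In: CADE (2017). arXiv:1607.01993
4. Brotherston, J., Kanovich, M.: On the complexity of pointer arithmetic in separation logic. In: APLAS (2018). arXiv:1803.03164
5. Cook, B., Haase, C., Ouaknine, J., Parkinson, M., Worrell, J.: Tractable reasoning in a fragment of separation logic. In: CONCUR, pp. 235–249 (2011)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
7. Haase, C.: A survival guide to Presburger arithmetic. ACM SIGLOG News 5(3), 67–82 (2018)
8. Kimura, D., Tatsuta, M.: Decidability for entailments of symbolic heaps with arrays. Log. Methods Comput. Sci. 17(2), 15:1–15:33 (2021)
9. Reynolds, J.C.: Separation logic: a logic for shared mutable data structures. In: LICS, pp. 55–74 (2002)
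10. Su, W., Wu, Z., Sighireanu, M.: Deciding separation logic with pointer arithmetic and inductive definitions. arXiv:2403.01867 (2024)

## A Proofs for Section 4

*Proof of Lemma 1.* By Definition 2, $\mathtt{hls}(l,r;w)$ has a model iff $r-l$ is a possibly empty sum of integers $c$ with $2\le c\le w$. Each such $c$ is a sum of twos and at most one three, and none of these summands exceeds $c$. So we may use only the summands $2$ and $3$, each being allowed when it is at most $w$. This is what $\mathsf{Sum}(l,r;w)$ states. ∎

*Proof of Proposition 1.* By Definition 2 and Lemma 1, $\mathsf{Abs}(\varphi)$ says that $\Pi$ holds, that the footprints are pairwise disjoint, and that each atom has a model. These conditions are necessary by Fact 1. If they hold, choose a model of each atom. By Fact 1 again, the union of these heaps satisfies $\varphi$. ∎
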